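# Securing the Value of an Unknown Markov Game with Polylogarithmically Many Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can earn the maximin value of an unknown Markov game without ever seeing its opponent's actions. Known methods revise the policy throughout play, and the doubling schedules that make revisions rare in an MDP fail against an opponent who reacts to each new policy. We determine, up to the power of a logarithm, how many revisions are needed. Our polynomial-time algorithm has regret $\tilde O(\mathrm{poly}(H,S,A)\sqrt K)$ over $K$ episodes and changes its Markov policy only $O(H^3S^3A^2\log^4(HAK))$ times. The opponent may see the current policy and adapt arbitrarily. Conversely, $\Omega(HSA\log K)$ changes are necessary for large $K$, so the $\log\log K$ rate known for MDPs is unattainable.

## 1 Introduction

Reinforcement learning agents often share their environment with other decision makers whose choices they cannot observe. To the agent, such an environment is an MDP whose transitions and rewards are picked by an opponent from an unknown set. Competing with the best policy in hindsight then takes exponentially many episodes (Tian et al., 2021). The usual goal is instead to earn the maximin value of the game. Regret against this value has recently been reduced from order $K^{2/3}$ to order $\sqrt K$ (Appel & Kosoy, 2025; Liu et al., 2026b).

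These results let the learner change its policy after every episode. This is costly when each policy must be reviewed or installed before use. In an MDP the cost is avoidable, since $O(H+\log\log K)$ deployments suffice for near-optimal regret (Zhang et al., 2022). To our knowledge, no comparable guarantee is known against a hidden opponent, and neither standard approach gives one. Doubling schedules assume that data gathered under one policy remain representative under the next. Adversarial online learners avoid that assumption, but with $m$ changes they can be forced to have external regret of order $K/\sqrt m$ (Chen et al., 2020). We therefore ask:

> How many policies must a learner deploy to earn the value of an unknown game against a hidden, adaptive opponent?

Our order of play follows the No-Regret Dynamics of Guha (2024) for planning in Robust MDPs. There, a policy player moves first, and an environment player sees the policy and answers with transition dynamics. The analysis uses the fact that a no-regret policy player earns the robust value against any sequence of answers, whatever the uncertainty set. We use a similar fact in the reverse direction. If a no-regret player fails to earn an amount, then the robust value cannot be much above that amount. Such a certificate requires no description of the uncertainty set.

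Our algorithm needs few certificates, and each certificate needs few policies. Every state posts a price and runs a small policy player that tries to earn it. A second player lowers the prices that are not earned and refines them by bisection. An outer loop chooses the return to aim for, and lowers it in longer steps when the opponent has been generous.

**Contributions.**

1. We reduce regret minimization to $O(\log K)$ calls of a Testing Oracle, which either earns a target return or certifies that the target is too high (Theorem 4.2).
2. We build this oracle from polylogarithmically many policies. The resulting algorithm runs in polynomial time and has regret $\tilde O(H^3S^{3/2}A^2\sqrt K)$ (Theorem 5.3). Its benchmark may be chosen in hindsight.
3. We prove that $\Omega(HSA\log K)$ policy changes are necessary, even with unlimited computation (Theorem 6.1).

## 2 Related Works

**Hidden opponents.** Learning against the maximin value goes back to Brafman & Tennenholtz (2002). Xie et al. (2020) obtain $\sqrt K$ regret when the opponent's actions are observed. Tian et al. (2021) obtain $K^{2/3}$ when they are hidden, and Liu et al. (2026a) strengthen the benchmark to the empirical Nash value. Appel & Kosoy (2025) reach $\sqrt K$ in turn-based games and ask whether this is possible in polynomial time. Liu et al. (2026b) reach $\sqrt K$ with simultaneous moves.

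**Few policy changes.** Low switching cost in MDPs is studied by Bai et al. (2019), Qiao et al. (2022) and Zhang et al. (2022). Qiao & Wang (2024) treat Markov games in self-play, where the algorithm controls both sides. For external regret against an adversary, limiting switches has a polynomial price (Dekel et al., 2014; Chen et al., 2020).

**No-regret learning and search.** From Guha (2024) we take the order of play. Both papers use regret to certify robustness. We use none of Guha's gradient-dominance lemmas. Kitamura et al. (2026) discuss the limits of such arguments.

Agents that bid for control and pay one another appear in Baum (1999) and Oesterheld et al. (2023), and Appel & Kosoy (2025) use a prediction market. Running many binary searches without knowing which one is at fault recalls Chen & Maass (1994). Our outer loop is related to the price search of Kleinberg & Leighton (2003). The local players use shallow-cut ellipsoids (Grötschel et al., 1988), and the lower bound adapts the nested intervals of Nemirovski & Yudin (1983).

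## 3 Preliminaries

### 3.1 Notation

The states form disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ of size at most $S$, followed by a terminal layer $\mathcal S_{H+1}=\{\bot\}$. There are $N\le HS$ nonterminal states and $A\ge2$ actions. We write $\Delta$ for the simplex over actions. A policy $\pi$ assigns a point $\pi(s)\in\Delta$ to each state. A *kernel* $W$ at $s\in\mathcal S_h$ assigns to each action $a$ a distribution $W(\cdot\mid a)$ over pairs $(r,s')\in[0,1]\times\mathcal S_{h+1}$.

There are $K\ge3$ episodes. In episode $k$ the learner deploys a policy $\pi_k$. At each visited state $s$:

1. The environment chooses a kernel $W$, knowing $\pi_k$ and the entire past.
2. The learner draws $a\sim\pi_k(s)$ and observes only $(r,s')\sim W(\cdot\mid a)$.

We write $R_k$ for the total reward of episode $k$.

### 3.2 Robust Values and Switches

Let $\mathcal W(s)$ be a nonempty set of kernels for each state. We call $\mathcal W$ *consistent* with a run if every kernel chosen at $s$ lies in $\mathcal W(s)$. The learner knows nothing about these sets.

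**Definition 3.1.** The robust value is given by $V^*(\bot)=0$ and
$$V^*(s)=\max_{x\in\Delta}\ \inf_{W\in\mathcal W(s)}\ \sum_a x(a)\,\mathbb E_{(r,s')\sim W(\cdot\mid a)}\big[r+V^*(s')\big].$$
We write $\pi^*(s)$ for a maximizer.

**Definition 3.2.** The regret and the number of switches are
$$\mathrm{Reg}=KV^*(s_1)-\sum_{k=1}^KR_k,\qquad \mathrm{Sw}=\big|\{k<K:\pi_{k+1}\ne\pi_k\}\big|.$$

If $\mathcal W(s)$ consists of the kernels induced by an opponent's mixed actions, then $V^*$ is the minimax value of the Markov game. Keeping only the opponent's policies that were actually used gives the empirical Nash value of Liu et al. (2026a). An opponent who sees the sampled action corresponds to a product of one set per action. A random initial state can be modeled by one extra layer.

Fix a failure probability $p\in(0,1)$. We use the following parameters throughout.

| Symbol | Value | Role |
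|---|---|---|
| $L$ | $\lceil\log_2(6AH^2K)\rceil$ | Bits of precision |
| $q$ | $24A^2L$ | Cuts allowed to a local player |
| $M$ | $NL+1$ | Rounds allowed to the oracle |
| $Q$ | $qNM^2\le96A^2N^3L^3$ | Policies per oracle call |
| $\iota$ | $\ln(63AQ\ln K/p)$ | Confidence term |
| $B$ | $24A^2H^3\iota Q$ | Shortfall constant |

## 4 No-Regret Dynamics with Few Policies

### 4.1 The General Framework

The framework accesses the game through one primitive.

**Definition 4.1.** A *Testing Oracle* receives a margin $\varepsilon\ge1/K$ and a target $c\le H-\varepsilon$. It plays episodes until it is interrupted or *rejects*. On every run it satisfies three conditions.

1. At all times, its total shortfall $\sum_k(c-R_k)$ is at most $B/\varepsilon$.
2. It changes its policy at most $Q-1$ times.
3. It never rejects if $c\le0$.

A rejection is *sound* if $V^*(s_1)<c+\varepsilon$.

Ordinary bisection cannot be used to choose the target. The opponent may allow a target for a long time and then withdraw it, so no target is ever confirmed. Lowering the target in steps of $K^{-1/2}$ would be safe, but could take order $\sqrt K$ calls.

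Algorithm 1 instead keeps an upper bound $u$ on the value and a balance $\Phi$. The balance is the reward earned in excess of $u$ per episode, plus deposits $I$. Lowering $u$ increases the excess of every past episode, and the larger balance pays for a longer next step.

> **Algorithm 1: No-Regret RL with few policies**
>
> Play one arbitrary policy for two episodes. Set $u=H$, $I=2H$ and $k_1=2$.
>
> For epochs $i=1,2,\dots$ while $k_i<K$:
>
> 1. Set $k_{i+1}=k_i+\lfloor k_i/2\rfloor$ and increase $I$ by $4\sqrt{Bk_i}$.
> 2. While the number $k$ of completed episodes is less than $\min\{k_{i+1},K\}$:
>    - Set $\Phi=I+\sum_{j\le k}R_j-ku$, $\ \varepsilon=\Phi/(2k_i)$ and $c=u-2\varepsilon$.
>    - Run a fresh Testing Oracle on $(c,\varepsilon)$ until it rejects or episode $\min\{k_{i+1},K\}$ ends.
>    - If it rejects, set $u\leftarrow u-\varepsilon$.

**Theorem 4.2.** *Algorithm 1 makes at most $63\ln K$ oracle calls, so $\mathrm{Sw}\le63Q\ln K$. If every rejection is sound, then $\mathrm{Reg}\le32\sqrt{BK}$.*

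### 4.2 Online Learning Toolbox

The oracle needs a policy player for a single state. This player receives a price $b\in[0,H)$ and a tolerance $\delta\ge1/(3HK)$. At its $t$-th visit it draws an action $a_t$ and receives a gain $g_t\in[0,2H]$. We write $\bar g_t(a)$ for the mean gain of action $a$, given the past and the environment's current choice. The player must earn $b$ per visit, up to a bounded shortfall, or give up.

Let $d=A-1$. The player keeps an ellipsoid $\mathcal E$ in the $d$-dimensional affine hull of $\Delta$. We write $x$ for its center and $w(a)=\max_{y\in\mathcal E}(y(a)-x(a))$. A *cut* replaces $\mathcal E$ by the ellipsoid of the following standard lemma, which we prove for completeness.

**Lemma 4.3.** *Let $f$ be a nonconstant affine function and let $w_f=\max_{y\in\mathcal E}(f(y)-f(x))$. The set $\{y\in\mathcal E:f(y)\ge f(x)-w_f/(2d)\}$ lies in an ellipsoid of volume at most $e^{-1/(24d)}\mathrm{vol}(\mathcal E)$, computable in $O(d^2)$ operations.*

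> **Algorithm 2: Local policy player with price $b$ and tolerance $\delta$**
>
> Set $D=8A^2H^2\iota/\delta$. Let $\mathcal E$ be the unit ball around the uniform distribution. Repeat the following steps, and **give up** upon making the $q$-th cut.
>
> 1. While some action has $x(a)\le w(a)/(2d)$, cut with $f(y)=y(a)$.
> 2. Open a *window* with $G=0\in\mathbb R^A$. At each visit, draw $a_t\sim x$ and add $(g_t-b)/x(a_t)$ to $G(a_t)$. Close the window once $\langle x,G\rangle<-D$.
> 3. Cut with $f(y)=\langle y,G\rangle$. If this function is constant on $\mathcal E$, use any nonconstant $f$.

Step 1 ensures that, during every window,
$$x(a)>0\quad\text{and}\quad y(a)\le(2d+1)\,x(a)\le2A\,x(a)\qquad\text{for all }a\text{ and all }y\in\mathcal E.\tag{1}$$
The center is therefore a distribution, and its data can evaluate every remaining candidate. No separate exploration is needed. Also $-\langle x,G\rangle=\sum_t(b-g_t)$, so the player changes its distribution only after an actual shortfall.

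Call a window *accurate* if, for every action $a$ and after every number $n$ of its visits,
$$x(a)G(a)\ \ge\ x(a)\sum_{t\le n}\big(\bar g_t(a)-b-\delta\big)-\frac{4H^2\iota}{\delta}.\tag{2}$$

**Lemma 4.4.** *If $\delta\le1/3$, then given the past at its opening, a window is accurate with probability at least $1-Ae^{-\iota}$.*

**Lemma 4.5.** *Algorithm 2 has the following properties.*

1. *It opens at most $q$ windows, and the shortfall $\sum_t(b-g_t)$ of each never exceeds $D+H$.*
2. *It cannot give up before closing a window. If $b=0$, it never closes one.*
3. *Suppose that $\delta\le1/3$, that its windows are accurate, and that some $x^*\in\Delta$ has $\langle x^*,\bar g_t\rangle\ge b+2\delta$ at every visit. Then it never gives up.*

## 5 Constructing the Testing Oracle

### 5.1 Price Ladders

Each state $s$ has a current price $v(s)$, and $v(\bot)=0$. The gain of the player at $s$ is $r+v(s')$, so the local shortfalls in an episode add up to $v(s_1)-R_k$.

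When a player gives up, its state must lower its price. Steps of size $\delta$ would keep the prices close to or above the true values, but would take too many switches. Each state therefore descends a sparse *ladder* of prices.

> **Algorithm 3: Testing Oracle on $(c,\varepsilon)$**
>
> Set $\delta=\varepsilon/(3H)$ and give every state the ladder $\{0,H\}$.
>
> For rounds $1,\dots,M$:
>
> 1. At every state $s$, set $v(s)$ to the largest ladder point below $H$. Start a fresh local player with this price.
> 2. While $v(s_1)\ge c$:
>    - Play one episode, using at each state the center of its local player.
>    - Afterwards, report the gain $r+v(s')$ to each visited player, using the prices in force during the episode.
>    - Wherever a player gives up, move $v(s)$ to the next lower ladder point and start a fresh player.
> 3. At every state $s$, add to the ladder the midpoint between $v(s)$ and the next higher ladder point.
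>
> If all $M$ rounds end, **reject**.

A player with price $0$ never gives up, so the descent is well defined. Each ladder gains only one point per round, which limits both the shortfall and the number of switches.

**Lemma 5.1.** *Algorithm 3 is a Testing Oracle.*

### 5.2 Soundness

A long step down a ladder can pass the true value. The players in earlier layers then receive gains that are too small, and may abandon prices that they could have earned. The algorithm cannot tell where this has happened.

However, consider the deepest state whose price ends a round too low. Its successors were priced adequately throughout the round, so every price it abandoned really was too high. Its final ladder gap therefore contains the correct price, and step 3 halves that gap. Each state can play this role only $L$ times.

**Lemma 5.2.** *Suppose that all windows with a positive price are accurate. Then a rejection by Algorithm 3 is sound for every consistent $\mathcal W$.*

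### 5.3 Overall Rates

**Theorem 5.3.** *Run Algorithm 1 with Algorithm 3 against any environment. On every run,*
$$\mathrm{Sw}\le63Q\ln K=O\big(H^3S^3A^2\log^4(HAK)\big),$$
*and the learner uses $O(KHA+A^2Q\log K)$ arithmetic operations. With probability at least $1-p$, simultaneously for all consistent $\mathcal W$,*
$$\mathrm{Reg}\le1536\,A^2(HNL)^{3/2}\sqrt{\iota K}=\tilde O\big(H^3S^{3/2}A^2\sqrt K\big).$$

In particular, charging a constant fee for each policy change leaves the $\tilde O(\sqrt K)$ rate intact.

The theorem also applies to adversarial training, where each new policy requires a new adversary to be computed. Fix $\mathcal W$, and let $V^\pi$ be the infimum of the expected return of $\pi$ over environments that choose their kernels from $\mathcal W$.

**Corollary 5.4.** *Suppose that a subroutine, given $\pi$, returns a simulator of such an environment in which $\pi$ earns at most $V^\pi+\alpha$ in expectation. With $K$ rollouts and at most $1+63Q\ln K$ subroutine calls, one can output a single Markov policy $\hat\pi$ with*
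$$\mathbb E\big[V^*(s_1)-V^{\hat\pi}\big]\le\alpha+32\sqrt{B/K}+pH.$$

### 5.4 Comparison to Existing Rates and Algorithms

Tian et al. (2021) obtain regret $\tilde O(H^2(SA)^{1/3}K^{2/3})$. Appel & Kosoy (2025) obtain $\tilde O(H\sqrt{S^3AK})$ for turn-based games with normalized returns, using an inefficient algorithm. Liu et al. (2026b) obtain $\tilde O(H^{3/2}S\sqrt{AK})$. We know of no $o(K)$ switching bound for any of these algorithms.

Theorem 5.3 keeps the optimal order $\sqrt K$ and makes the number of switches polylogarithmic. It also meets the polynomial-time requirement of Appel & Kosoy. Its regret has a worse dependence on $H$, $S$ and $A$ than that of Liu et al. (2026b).

The dynamics of Guha (2024) compute an adversary in every round and guarantee robustness for the resulting sequence of policies. For state-wise uncertainty sets, Corollary 5.4 returns one policy after polylogarithmically many adversary computations. Robust policy iteration (Iyengar, 2005) also needs few iterations, but it uses the model and a worst case at every state. Here the adversary is seen only through rollouts from $s_1$.

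## 6 A Lower Bound on Switches

In an MDP, a long deployment reveals many digits of the model. A hidden opponent can instead reveal only the first digit in which the deployed policy is wrong.

**Theorem 6.1.** *Let $N=1+(H-1)S$ and $J=N(A-1)$. For every randomized learner that always has $\mathrm{Sw}\le m-1$, there are a family $\mathcal W$ and an environment consistent with it such that*
$$\mathbb E[\mathrm{Reg}]\ \ge\ \frac{K}{8A}\,3^{-\lceil4m/J\rceil}.$$
*Hence a guarantee $\mathbb E[\mathrm{Reg}]\le\bar R$ requires*
$$m\ge\frac J4\Big(\log_3\frac{K}{8A\bar R}-1\Big).$$

Take $H\ge2$ and $\bar R=\mathrm{poly}(H,S,A)K^{1-\gamma}$ for a fixed $\gamma>0$. The bound is then $\Omega(HSA\log K)$ once $K$ exceeds a polynomial in $H$, $S$ and $A$. Together with Theorem 5.3, this shows that for fixed $H$, $S$ and $A$, the number of switches needed for $\tilde O(\sqrt K)$ regret is $(\log K)^{\Theta(1)}$.

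## 7 Discussion and Limitations

A learner can earn the value of an unknown game, up to $\tilde O(\sqrt K)$ in total, while almost never changing its policy. This holds even if the opponent changes its behavior in every episode. The learner reacts only to shortfalls, and each shortfall advances one of finitely many geometric searches. A natural next question is whether the same is possible in polynomial time for average-reward games, where there is no deepest layer.

**Limitations.** Our bounds do not match exactly. The power of $\log K$ lies between one and four, and there is a polynomial gap in $H$, $S$ and $A$. The regret is not optimal in those three parameters. The switching times depend on the data, so the learner must monitor every episode. The benchmark lets the opponent choose separately at each state and does not cover coupled uncertainty sets. We report no experiments.

## A Proofs for the Framework

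### A.1 Proof of Theorem 4.2

At any time, call $I+\sum_{j\le k}R_j-ku$ the balance. It is nonnegative after the first two episodes.

**One call.** Consider a call in epoch $i$ that starts after $k\ge k_i$ episodes with balance $\Phi\ge4\sqrt{Bk_i}$. Its input is admissible, because $\varepsilon\ge2\sqrt{B/k_i}\ge1/K$ and $c+\varepsilon\le u\le H$. Moreover,
$$\frac B\varepsilon=\frac{2Bk_i}{\Phi}\le\frac\Phi8.$$
The call plays $n\le k_i/2$ episodes and earns at least $n(u-2\varepsilon)-B/\varepsilon$.

If it does not reject, the new balance is at least
$$\Phi-2\varepsilon n-\frac B\varepsilon\ \ge\ \Phi-\frac\Phi2-\frac\Phi8=\frac38\Phi.$$
If it rejects, lowering $u$ adds $(k+n)\varepsilon$. The new balance is then at least
$$\Phi+(k-n)\varepsilon-\frac B\varepsilon\ \ge\ \Phi+\frac\Phi4-\frac\Phi8=\frac98\Phi.$$

Only the last call of an epoch can fail to reject, and epoch $i$ begins with a deposit of $4\sqrt{Bk_i}$. By induction, every call starts with $\Phi\ge4\sqrt{Bk_i}$ and ends with a positive balance.

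**Regret.** We have $k_{i+1}\ge\frac43k_i$, so there are at most $4\ln K$ epochs. Since $B\ge H^2$, the deposits satisfy
$$I\le2H+4\sqrt{BK}\sum_{j\ge0}(3/4)^{j/2}\le32\sqrt{BK}.$$
A rejection sets $u=c+\varepsilon$, so sound rejections preserve $u\ge V^*(s_1)$. The final balance is positive, which gives
$$\mathrm{Reg}\le Ku-\sum_kR_k\le I.$$

**Number of calls.** A rejection requires $c>0$, so $u>0$ throughout. The balance therefore never exceeds $I+HK\le33\sqrt B\,K$. It is at least $4\sqrt B$ at the first call. After $X$ rejections,
$$4\sqrt B\,(9/8)^X(3/8)^{4\ln K}\le33\sqrt B\,K.$$
Since $\ln(33/4)\le2\ln K$ for $K\ge3$,
$$X\le\frac{3+4\ln(8/3)}{\ln(9/8)}\ln K\le59\ln K.$$
Adding at most one further call per epoch gives $63\ln K$ calls. Each accounts for at most $Q$ switches, including the one at its start. ∎

## B Proofs for the Toolbox

### B.1 Proof of Lemma 4.3

After an affine change of variables, the set is $\{z:\|z\|\le1,\ z_1\ge-\beta\}$ with $\beta=1/(2d)$. Its points satisfy $(z_1+\beta)(z_1-1)\le0$. Add $\sigma=1/(3d)$ times this inequality to $\|z\|^2\le1$ and complete the square:
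$$(1+\sigma)\Big(z_1-\frac{\sigma(1-\beta)}{2(1+\sigma)}\Big)^2+\sum_{j\ge2}z_j^2\ \le\ 1+\sigma\beta+\frac{\sigma^2}4.$$
This ellipsoid is obtained by a translation, a scaling and a rank-one update. Twice the logarithm of its volume ratio is at most
$$d\Big(\sigma\beta+\frac{\sigma^2}4\Big)-\ln(1+\sigma)\ \le\ \frac\sigma2+\frac\sigma{12}-\sigma+\frac\sigma6=-\frac1{12d}.\qquad∎$$

### B.2 Proof of Lemma 4.4

Fix $a$. Let $Y_t=\mathbf 1[a_t=a](g_t-b)$, so that $x(a)G(a)=\sum_tY_t$, and let $\lambda=\delta/(4H^2)$. Then $|Y_t|\le2H$ and $|\lambda Y_t|\le1$.

Condition on everything up to and including the environment's choice at visit $t$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\mathbb E\,e^{-\lambda Y_t}\le1-\lambda x(a)\big(\bar g_t(a)-b\big)+4H^2\lambda^2x(a)\le\exp\Big(-\lambda x(a)\big(\bar g_t(a)-b-\delta\big)\Big).$$
Whether a step belongs to the window is determined before its action is drawn. Hence
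$$\exp\Big(\lambda\sum_{t\le n}\big[x(a)(\bar g_t(a)-b-\delta)-Y_t\big]\Big)$$
is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it ever reaches $e^\iota$ with probability at most $e^{-\iota}$. Otherwise (2) holds for this action. A union bound over actions finishes the proof. ∎

### B.3 Proof of Lemma 4.5

**Part 1.** Every closed window is followed by a cut, so there are at most $q$ windows. A window's shortfall is at most $D$ before its latest visit, and one visit adds at most $b<H$.

**Part 2.** If $\mathcal E$ contains a ball of radius $2^{-L}$ after $j$ cuts, then Lemma 4.3 gives $e^{-j/(24d)}\ge2^{-Ld}$. Thus
$$j\le24d^2L\ln2<q.\tag{3}$$
A cut in step 1 removes no point of $\Delta\cap\mathcal E$, because such points satisfy $y(a)\ge0\ge x(a)-w(a)/(2d)$. The initial ball contains $\Delta$, and $\Delta$ contains a ball of radius $1/A\ge2^{-L}$. By (3), the player reaches its first window without giving up. If $b=0$, then $\langle x,G\rangle=\sum_tg_t\ge0$ and this window never closes.

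**Part 3.** Let $\rho=\delta/(2H)$ and $\mathcal Y=(1-\rho)x^*+\rho\Delta$. This subset of $\Delta$ contains a ball of radius $\rho/A\ge1/(6AH^2K)\ge2^{-L}$. By (3), it suffices to show that every cut preserves $\mathcal Y\subseteq\mathcal E$. We have already seen this for step 1.

Gains are nonnegative and $b+2\delta\le2H$. At every visit, each $y\in\mathcal Y$ therefore satisfies
$$\langle y,\bar g_t\rangle\ge(1-\rho)(b+2\delta)\ge b+\delta.$$
Suppose that $\mathcal Y\subseteq\mathcal E$ during a window that closes. Multiply (2) by $y(a)/x(a)$, which lies in $[0,2A]$ by (1), and sum over $a$:
$$\langle y,G\rangle\ \ge\ \sum_t\big(\langle y,\bar g_t\rangle-b-\delta\big)-\frac{8A^2H^2\iota}{\delta}\ \ge\ -D\ >\ \langle x,G\rangle.$$
So the function in step 3 is nonconstant, and its cut keeps $y$. ∎

## C Proofs for the Testing Oracle

### C.1 Proof of Lemma 5.1

If $c\le0$, the first round never ends. All prices are $0$, the policy never changes, and the shortfall is nonpositive. Now let $c>0$. Then $\varepsilon<H$, $\delta<1/3$ and $D\ge H$.

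In round $j$, a ladder has $j-1$ points strictly between $0$ and $H$. At most $NM^2/2$ players with a positive price are therefore ever started. By Lemma 4.5, they open at most $qNM^2/2=Q/2$ windows.

The policy can change between two episodes only if one of these windows closed after the first of them. This includes changes caused by the end of a round, since the price of $s_1$ falls only when its player gives up. So there are at most $Q/2\le Q-1$ changes.

Prices are fixed within an episode, and $v(s_1)\ge c$ whenever an episode is played. Along its trajectory,
$$c-R_k\ \le\ v(s_1)-\sum_{h=1}^Hr_h\ =\ \sum_{h=1}^H\big(v(s_h)-r_h-v(s_{h+1})\big).$$
Sum over episodes and group the terms by window. Windows with price $0$ contribute at most $0$, and each other window contributes at most $D+H\le2D$. The total is at most $QD=B/\varepsilon$. ∎

### C.2 Proof of Lemma 5.2

Fix a consistent $\mathcal W$. We may assume $c>0$, so that $\delta<1/3$. Suppose $V^*(s_1)\ge c+\varepsilon$. We show that at most $NL<M$ rounds end.

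For $s\in\mathcal S_h$, put
$$z_h=3\delta(H-h+1),\qquad\theta(s)=V^*(s)-z_h+\delta.$$
Call $s$ *low* if $v(s)<V^*(s)-z_h=\theta(s)-\delta$. The terminal state is never low. Prices only fall within a round, so a state that is not low at the end of a round was never low during it.

**Each completed round has a witness.** When a round ends, $v(s_1)<c\le V^*(s_1)-z_1$, so $s_1$ is low. Let $h$ be the deepest layer containing a low state at this time. Choose a low state $s\in\mathcal S_h$ and call it the witness of the round.

Throughout the round, $v(s')\ge V^*(s')-z_{h+1}$ for all $s'\in\mathcal S_{h+1}$. Every kernel used at $s$ belongs to $\mathcal W(s)$. By Definition 3.1, at every visit to $s$ in this round,
$$\langle\pi^*(s),\bar g_t\rangle\ \ge\ V^*(s)-z_{h+1}\ =\ \theta(s)+2\delta.$$
By Lemma 4.5, no player at $s$ with price at most $\theta(s)$ gives up in this round.

Let $v^+$ be the ladder point immediately above the final price $v(s)$. Either $v^+=H>\theta(s)$, or the player with price $v^+$ gave up in this round. In both cases,
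$$0\le v(s)<\theta(s)-\delta<\theta(s)<v^+.$$
So $[v(s),v^+)$ is the ladder gap containing $\theta(s)$, and its length exceeds $\delta$. Step 3 halves it.

**Each state is a witness at most $L$ times.** The number $\theta(s)$ is the same in all rounds. The gap containing it starts with length $H$ and never grows. After $s$ has been a witness $L$ times, this gap has length at most $H2^{-L}\le1/(3HK)\le\delta$. Then $s$ cannot be a witness again.

At most $NL$ rounds therefore end, and the oracle does not reject. ∎

### C.3 Proof of Theorem 5.3

Lemma 5.1 and Theorem 4.2 give the switching bound. They also show that every run opens at most $63Q\ln K$ windows with a positive price, all in calls with $\delta<1/3$.

Number these windows in order of opening. By Lemma 4.4 and a union bound, all are accurate with probability at least $1-63AQ\ln K\,e^{-\iota}=1-p$. This event does not depend on $\mathcal W$. On it, Lemma 5.2 makes every rejection sound for every consistent $\mathcal W$. Theorem 4.2 then gives $\mathrm{Reg}\le32\sqrt{BK}$, and $B\le2304A^4H^3N^3L^3\iota$ yields the stated bound.

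An episode takes $O(HA)$ operations apart from cuts. Each call starts at most $NM^2$ players. Each player makes at most $q$ cuts, and a cut together with the test in step 1 takes $O(A^2)$ operations. ∎

### C.4 Proof of Corollary 5.4

Run the algorithm, and call the subroutine at the start and after each switch. Then $\mathbb E R_k\le\mathbb E V^{\pi_k}+\alpha$. Let $\hat\pi=\pi_k$ for a uniformly random $k\in[K]$. We obtain
$$\mathbb E\big[V^*(s_1)-V^{\hat\pi}\big]\le\alpha+\mathbb E[\mathrm{Reg}]/K.$$
The regret is at most $32\sqrt{BK}$ with probability at least $1-p$, and at most $HK$ always. ∎

## D Proof of the Lower Bound

### D.1 Proof of Theorem 6.1

**The games.** Let $n=\lceil4m/J\rceil$ and order the $J$ pairs $(s,a)$ with $a\le A-1$. Draw $\omega\in\{0,1\}^{nJ}$ uniformly, and assign $n$ consecutive bits to each pair.

The bits of a pair define intervals $[0,1/A]=\mathcal I^0\supset\dots\supset\mathcal I^n$. The interval $\mathcal I^i$ is the left or right closed third of $\mathcal I^{i-1}$, according to the $i$-th bit. Let $x^*_s(a)$ be the midpoint of $\mathcal I^n$, and give action $A$ the remaining probability.

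Let $\mathcal W(s)$ consist of the kernels with an action-independent successor and Bernoulli rewards whose mean vector $\mu\in[0,1]^A$ satisfies $\langle x_s^*,\mu\rangle\ge1/2$. The constant vector $1/2$ is allowed, so $V^*(s_1)=H/2$.

**The environment.** Decode a policy $\pi$ into a string in $\{0,1\}^{nJ}$. For each pair $(s,a)$, take the label of the nearest of the $2^n$ possible level-$n$ intervals to $\pi(a\mid s)$, breaking ties in a fixed way. If the decoded string equals $\omega$, the environment uses mean reward $1/2$ everywhere along a fixed path.

Otherwise, let the first mismatch be bit $i$ of the pair $(s,a)$. The nearest level-$n$ interval then lies in the sibling of $\mathcal I^i$. The two siblings have length $3^{-i}/A$ and are separated by a gap of the same length. The endpoints of $\mathcal I^i$ belong to level-$n$ intervals. It follows that $\pi(a\mid s)$ is at distance at least $3^{-i}/(2A)$ from $\mathcal I^i$.

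Let $e$ be the endpoint of $\mathcal I^i$ nearest to $\pi(a\mid s)$, and let $\xi$ be the sign of $e-\pi(a\mid s)$. The environment follows a fixed path through $s$. It uses mean reward $1/2$ at the other states, and at $s$ it uses
$$\mu(a')=\frac12+\frac\xi2\big(\mathbf 1[a'=a]-e\big)\in[0,1].$$
For $x\in\Delta$, we have $\langle x,\mu\rangle=\frac12+\frac\xi2(x(a)-e)$. This is at least $1/2$ at $x_s^*$, so the kernel is allowed. At $\pi(s)$ it is at most $\frac12-3^{-n}/(4A)$.

Thus every episode has nonnegative expected regret, and an episode with a mismatch has expected regret at least $3^{-n}/(4A)$.

**Information.** The response to a policy depends on $\omega$ only through the prefix ending at the first mismatch, or the whole string if there is none. Call this prefix *exposed*.

Fix the learner's randomness and the independent uniform variables used to sample actions and rewards. The interaction can then be generated by reading $\omega$ from left to right, only as far as it has been exposed. The unread bits remain independent and uniform.

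Repeating a policy exposes nothing new. A new policy reads fresh bits only until one disagrees with its decoded string, so it exposes at most two new bits in expectation. The at most $m$ policies therefore expose at most $2m\le nJ/2$ bits in expectation.

By Markov's inequality, with probability at least $1/2$ the whole string is never exposed, and then every episode has a mismatch. Hence $\mathbb E[\mathrm{Reg}]\ge K3^{-n}/(8A)$ on average over $\omega$, and so for some $\omega$. Solving for $m$ with $n\le4m/J+1$ gives the second claim. ∎
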